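\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,bm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Gmin}{\Gamma_{\min}}
\newcommand{\Gmax}{\Gamma_{\max}}

\begin{document}

\title{\Large\bf A Sharp Damping Threshold for the Levenberg--Marquardt Method in Separable Binary Tensor Completion}
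\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze exact Levenberg--Marquardt (LM) steps for the logistic loss of a $C^2$ semialgebraic model that is homogeneous of degree $L\ge2$. This class includes matrix factorization and triple decomposition. The iteration starts from a sufficiently large multiple of any point that classifies the observations correctly. Let $G$ be the vector of loss derivatives. For damping $\mu=\|G\|\|\xv\|^k$ with $-2<k<2L-2$, we prove that the ratio of successive losses tends to $1/e$ and that $t^{-1/L}\xv_t$ converges. No error bound, rank condition, or finite minimizer is needed. The limit satisfies the Karush--Kuhn--Tucker conditions of the maximum-margin problem for all such models and starts if and only if $k\ge L-2$. Thus the classical choice $\mu=\|G\|$ has this property for matrices and loses it for third-order tensors. Below the threshold, under a linear independence condition, the observation fitted worst at the start is always a support vector of the limit. In an explicit triple completion problem this reverses the prediction of a missing entry, and the damping $\|G\|\|\xv\|$ restores the maximum-margin prediction.
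\end{abstract}

\section{Introduction}\label{Sec-1}

In binary tensor completion, a low-rank latent tensor is fitted to observed labels, and its signs predict the missing ones. The logistic likelihood is the usual fitting criterion \cite{WL20}. Chen, Yan, and Zheng \cite{CYZ26} combine it with the triple decomposition of Qi et al.\ \cite{QCBZ21} and develop a structured Levenberg--Marquardt (LM) method. Their damping is $\|G\|^\delta$, $1\le\delta\le2$, where $G$ is the vector of loss derivatives. Following Yamashita and Fukushima \cite{YF01} and Fan and Yuan \cite{FY05}, they prove quadratic convergence near a root of $G$ at which an error bound holds.

For the logistic loss itself, $G$ has no root. A margin penalty is therefore added in \cite{CYZ26}, and a root must reproduce every observed sign with one common magnitude. This asks for much more than correct classification. For example, the $N\times N\times1$ array of signs of $i-j+1/2$ is classified correctly at triple rank two. The sign matrix is nonsingular, so reproducing it requires triple rank at least $\sqrt N$. We study LM under the weaker condition that the signs can be matched, and we use no penalty. The iterates then tend to infinity, and error-bound theory does not apply. The loss tends to zero along every correctly classifying direction, but these directions predict different missing labels. The main question is which direction the solver selects.

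For first-order methods the answer is described by the maximum-margin problem, which is also a classical model for binary matrix completion \cite{SRJ04}. Soudry et al.\ \cite{SHNGS18} show that gradient descent on a separable linear model converges in direction to its solution. For homogeneous models with sufficiently small initial loss, Lyu and Li \cite{LL20} show that the limiting directions satisfy its Karush--Kuhn--Tucker (KKT) conditions. Ji and Telgarsky \cite{JT20} prove that the direction of gradient flow converges, and Cai et al.\ \cite{CZW25} treat gradient descent for nearly homogeneous networks. Related results hold for steepest descent \cite{TVK25}, Adam and Muon \cite{GV26}, and mirror flow \cite{JM26}.

Second-order methods can behave differently. In the work closest to our negative results, Kerekes et al.\ \cite{KMH21} show that undamped natural gradient flow on an overparameterized linear classifier approaches a least-squares interpolant of the labels. LM lies between this flow and gradient descent, and its damping tends to zero exponentially fast in our setting. We are not aware of an earlier result that determines its limiting behavior on a nonlinear separable model. We show that, over a range of damping rules, a single series decides whether the KKT conclusion survives.

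The main results are as follows. They concern exact LM steps for $C^2$ semialgebraic models that are homogeneous of degree $L\ge2$, started from a sufficiently large multiple of a correctly classifying point.
\begin{enumerate}
\item For the damping rules of Definition~\ref{def:adm}, which include $\mu=\|G\|$, the loss ratio tends to $1/e$ and $t^{-1/L}\xv_t$ converges (Theorem~\ref{thm:conv}). No constraint qualification is assumed. The proof uses a \L{}ojasiewicz inequality that permits unbounded multipliers of either sign.
\item We identify a relative damping $\eps_t$ and show that the normalized loss weights are running averages of the multipliers of the LM step, with averaging rate $\eps_t$. If $\sum_t\eps_t=\infty$, the limit is a KKT point (Theorem~\ref{thm:kkt}). If $\sum_t\eps_t<\infty$ and active gradients are linearly independent, an observation with the smallest initial margin is still active in the limit (Theorem~\ref{thm:memory}).
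\item For $\mu=\|G\|\|\xv\|^k$ with $-2<k<2L-2$, the resulting threshold $k=L-2$ is sharp, already for rank-one completion (Theorem~\ref{thm:threshold}). For triple decomposition, every exponent $\delta\in[1,2]$ can give the opposite prediction to all maximum-margin solutions, on an open set of starts (Proposition~\ref{prop:flip}).
\end{enumerate}
We do not address how to find a correctly classifying point. Also, a KKT point need not be a global maximizer of the margin, although it is one for rank-one models.

Section~\ref{Sec-2} introduces the model and normalizes the LM step. Section~\ref{Sec-3} proves the estimates that replace the error bound. Section~\ref{Sec-4} establishes convergence and describes the limit. Section~\ref{Sec-5} proves sharpness and gives the completion examples, and Section~\ref{Sec-6} concludes.

\section{Separable binary models and the LM step}\label{Sec-2}

\subsection{Logistic model and maximum margin}

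Let $\Omega=\{\omega_1,\ldots,\omega_n\}$ be the observed indices of a tensor, with signed labels $s_\nu\in\{-1,1\}$. The triple decomposition of size $R$ generates the latent entries
\begin{equation}\label{eq:TTD}
 \theta_{ijk}=\sum_{r_1,r_2,r_3=1}^R a_{ir_2r_3}b_{r_1jr_3}c_{r_1r_2k}.
\end{equation}
Collect the entries of the three factors $\mathcal A,\mathcal B,\mathcal C$ in $\xv\in\REAL^d$. The \emph{margins} $m_\nu(\xv)=s_\nu\theta_{\omega_\nu}(\xv)$ are cubic forms. For matrix factorization they are quadratic forms. Our general theory uses only the following properties, which are assumed throughout.

\begin{assumption}\label{ass:model}
The functions $m_1,\ldots,m_n:\REAL^d\to\REAL$ are semialgebraic and are $C^2$ on $\REAL^d\setminus\{0\}$. For an integer $L\ge2$, they satisfy $m_\nu(c\xv)=c^Lm_\nu(\xv)$ for all $c>0$.
\end{assumption}

Norms of vectors and factor arrays are Euclidean. With $\ell(u)=\log(1+e^{-u})$, define
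\[
 F(\xv)=\sum_{\nu=1}^n\ell(m_\nu(\xv)),\qquad
 G(\xv)=\bigl(\ell'(m_\nu(\xv))\bigr)_{\nu=1}^n,\qquad
 \gamma(\xv)=\frac{\min_\nu m_\nu(\xv)}{\|\xv\|^L}.
\]
A point is \emph{separating} if its normalized margin $\gamma(\xv)$ is positive. Up to scaling, maximizing $\gamma$ over separating points is the problem
\begin{equation}\label{eq:MM}
 \min_{\xv}\ \tfrac12\|\xv\|^2\quad\text{subject to}\quad m_\nu(\xv)\ge1,\quad\nu=1,\ldots,n.
\end{equation}
At a feasible point, an index with $m_\nu(\xv)=1$ is \emph{active}, or a \emph{support vector}. We call a feasible point \emph{equality-stationary} if
\begin{equation}\label{eq:stat}
 \xv=\sum_{\nu\ {\rm active}}\alpha_\nu\nabla m_\nu(\xv)
\end{equation}
for some real numbers $\alpha_\nu$. It is a \emph{KKT point} if these numbers can be chosen nonnegative. Euler's identity $\nabla m_\nu(\xv)^T\xv=Lm_\nu(\xv)$ gives the Mangasarian--Fromovitz condition at every feasible point. Hence every local solution of \eqref{eq:MM} is a KKT point.

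\subsection{Damped step and relative damping}

Let $E$ be the identity matrix and let $\mu=\mu(\xv)>0$ be a damping rule. The exact LM step is $\xv^+=\xv+\sv$, where
\begin{equation}\label{eq:LM}
 \Bigl(\sum_\nu\ell''(m_\nu)\nabla m_\nu\nabla m_\nu^T+\mu E\Bigr)\sv=-\nabla F.
\end{equation}
Functions without an argument are evaluated at $\xv$. A superscript $+$ denotes evaluation at $\xv^+$, and a subscript $t$ denotes evaluation at the iterate $\xv_t$. For \eqref{eq:TTD} and $\mu=\|G\|^\delta$, this is the step of \cite{CYZ26} with logistic scale one and no margin penalty.

As in \cite{LL20}, we work with a soft minimum of the margins. Set
\[
 \tau=-\log\sum_\nu e^{-m_\nu},\qquad q_\nu=m_\nu-\tau,\qquad w_\nu=e^{-q_\nu},\qquad
 \zv=\frac{\xv}{\|\xv\|},\qquad\Gamma=\frac{\tau}{\|\xv\|^L}.
\]
Then $q_\nu\ge0$, $\sum_\nu w_\nu=1$, and $\tau\le\min_\nu m_\nu\le\tau+\log n$. In particular, $\Gamma\le\Gmax:=\max_{\|\yv\|=1}\gamma(\yv)$. For $\tau\ge1$,
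\begin{equation}\label{eq:FG}
 F=e^{-\tau}\bigl(1+\Oh(e^{-\tau})\bigr),\qquad \frac{e^{-\tau}}{2\sqrt n}\le\|G\|\le e^{-\tau}.
\end{equation}
Define the normalized step, the normalized gradients, and the \emph{relative damping} by
\[
 \vv=\frac{L\tau}{\|\xv\|}\sv,\qquad
 \gv_\nu=\frac{\nabla m_\nu(\zv)}{L\Gamma},\qquad
 \eps=\frac{\mu e^\tau\|\xv\|^2}{L^2\tau^2}.
\]
Homogeneity gives
\begin{equation}\label{eq:euler}
 \nabla m_\nu(\xv)^T\sv=\gv_\nu^T\vv,\qquad \gv_\nu^T\zv=1+q_\nu/\tau.
\end{equation}
Put $\eta_\nu=1+e^{-m_\nu}$ and $p_\nu=w_\nu/\eta_\nu^2\in[w_\nu/4,w_\nu]$. Then $\ell''(m_\nu)=e^{-\tau}p_\nu$ and $\ell'(m_\nu)=-e^{-\tau}p_\nu\eta_\nu$. The quadratic model minimized by \eqref{eq:LM} therefore equals $\frac12e^{-\tau}(Q(\vv)-1)$, where
\begin{equation}\label{eq:Q}
 Q(\yv)=\sum_\nu p_\nu(\gv_\nu^T\yv-\eta_\nu)^2+\eps\|\yv\|^2.
\end{equation}
Thus $\vv$ minimizes $Q$, and its optimality condition is
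\begin{equation}\label{eq:mult}
 \vv=\sum_\nu\lambda_\nu\gv_\nu,\qquad
 \lambda_\nu:=-\frac{p_\nu\xi_\nu}{\eps},\qquad \xi_\nu:=\gv_\nu^T\vv-\eta_\nu.
\end{equation}
For a gradient step, the corresponding coefficients are positive. Here the multipliers $\lambda_\nu$ may be negative and large. We write $D=\|\vv-\zv\|$ for the deviation of the step from the radial direction.

\begin{definition}[Admissible damping]\label{def:adm}
Let $0<\kappa\le1$, and let $\psi$ be nonincreasing on $[1,\infty)$ with $\tau^{\kappa-2}\le\psi(\tau)\le\tau^{-\kappa}$. A damping rule is admissible with profile $\psi$ if, for every $\Gmin>0$, there are $c_1,c_2>0$ such that
\[
 c_1\psi(\tau)\le\eps\le c_2\psi(\tau)\qquad\text{whenever }\Gamma\ge\Gmin\text{ and }\tau\ge1.
\]
\end{definition}

Since $\|\xv\|^L=\tau/\Gamma$, \eqref{eq:FG} shows that
\begin{equation}\label{eq:power}
 \mu=c\|G\|\|\xv\|^k,\qquad c>0,\quad-2<k<2L-2,
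\end{equation}
is admissible with profile $\psi(\tau)=\tau^{(k+2)/L-2}$. For $\mu=\|G\|$, the profile is $\tau^{-1}$ when $L=2$ and $\tau^{-4/3}$ when $L=3$.

\section{Estimates without an error bound}\label{Sec-3}

Fix $\Gmin>0$. The letter $C$ and the symbol $\Oh$ denote constants and bounds that are uniform over the points under consideration. They may depend on the model, the damping rule, and $\Gmin$.

\subsection{Comparison with the radial step}

Error-bound proofs compare the LM step with the displacement to a nearest root. By \eqref{eq:euler}, the radial direction can play this role here.

\begin{lemma}[Radial comparison]\label{lem:radial}
For an admissible damping rule, every point with $\Gamma\ge\Gmin$ and $\tau\ge1$ satisfies
\begin{equation}\label{eq:basic}
 \eps\le C\tau^{-\kappa},\quad
 \frac1\eps\sum_\nu p_\nu\xi_\nu^2+\|\vv\|^2+D^2\le1+C\tau^{-\kappa},\quad
 \sum_\nu|\lambda_\nu|\frac{q_\nu}{\tau}\le C\tau^{-\kappa/2}.
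\end{equation}
\end{lemma}
\begin{proof}
The first bound is part of Definition~\ref{def:adm}. Since $\vv$ minimizes the quadratic function $Q$,
\begin{equation}\label{eq:compare}
 Q(\yv)\ge Q(\vv)+\eps\|\yv-\vv\|^2\qquad(\yv\in\REAL^d).
\end{equation}
The numbers $p_\nu q_\nu^2\le q_\nu^2e^{-q_\nu}$ are bounded. Hence \eqref{eq:euler} gives
\[
 Q(\zv)=\eps+\sum_\nu p_\nu(q_\nu/\tau-e^{-m_\nu})^2\le\eps+C\tau^{-2}\le\eps(1+C\tau^{-\kappa}).
\]
Taking $\yv=\zv$ in \eqref{eq:compare} proves the second bound. By the Cauchy--Schwarz inequality,
\[
 \sum_\nu|\lambda_\nu|q_\nu\le\frac1\eps\Bigl(\sum_\nu p_\nu\xi_\nu^2\Bigr)^{1/2}\Bigl(\sum_\nu p_\nu q_\nu^2\Bigr)^{1/2}\le C\eps^{-1/2}\le C\tau^{1-\kappa/2},
\]
which proves the third.
\end{proof}

\subsection{A decomposition of one step}

Let $M_2$ bound the operator norms of all $\nabla^2m_\nu$ on $\{1/2\le\|\yv\|\le2\}$, and put $C_0=M_2/(L^2\Gmin)$. This constant does not depend on the damping rule.

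\begin{lemma}[One-step estimates]\label{lem:step}
Suppose that $\Gamma\ge\Gmin$ and that \eqref{eq:basic} holds with fixed constants. If $\tau$ is sufficiently large, then $\|\vv\|\le2$ and
\begin{gather}
 \tau^+-\tau=1+\Oh(\tau^{-\kappa}),\qquad\|\zv^+-\zv\|\le CD/\tau,\label{eq:tau}\\
 \log(\Gamma^+/\Gamma)\ge D^2/\tau-C\tau^{-1-\kappa}.\label{eq:gain}
\end{gather}
With $\omega:=\eps(D+\tau^{-\kappa/2})+\tau^{-1-\kappa/2}$, every index $\nu$ satisfies
\begin{gather}
 \eps\lambda_\nu=w_\nu^+-w_\nu+\eps w_\nu^++\Oh(\omega+D^2/\tau),\label{eq:average}\\
 q_\nu^+-q_\nu\le2|\xi_\nu|+C_0D^2/\tau+C\bigl(\eps+\tau^{-1-\kappa/2}+q_\nu/\tau^2\bigr).\label{eq:gap}
\end{gather}
\end{lemma}
\begin{proof}
For large $\tau$, \eqref{eq:basic} gives $\|\vv\|\le2$ and $D\le2$. The vectors $\gv_\nu$ are bounded, so the $\xi_\nu$ are bounded. Using $1-\|\vv\|^2\le2D$ and $\|\vv\|^2=D^2+2\zv^T\vv-1$ in \eqref{eq:basic}, we obtain
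\begin{equation}\label{eq:two}
 \sum_\nu w_\nu\xi_\nu^2\le C\eps(D+\tau^{-\kappa}),\qquad D^2\le1-\zv^T\vv+C\tau^{-\kappa}.
\end{equation}
Taking the inner product of \eqref{eq:mult} with $\zv$ gives
\begin{equation}\label{eq:sumlambda}
 \sum_\nu\lambda_\nu=\zv^T\vv-\sum_\nu\lambda_\nu q_\nu/\tau=1+\Oh(D+\tau^{-\kappa/2}).
\end{equation}

\textit{Margins.} Put $h=1/(L\tau)$, so that $\xv^+/\|\xv\|=(1+h)\zv+h(\vv-\zv)$. This proves the second estimate in \eqref{eq:tau}. Taylor expansion at $(1+h)\zv$ and homogeneity give
\[
 m_\nu^+=(1+h)^Lm_\nu+(1+h)^{L-1}\gv_\nu^T(\vv-\zv)+R_\nu,\qquad
 |R_\nu|\le\tfrac12M_2\|\xv\|^Lh^2D^2\le\frac{C_0D^2}{2\tau}.
\]
Substitute $m_\nu=\tau+q_\nu$ and $\gv_\nu^T(\vv-\zv)=\xi_\nu+e^{-m_\nu}-q_\nu/\tau$. The terms $q_\nu/\tau$ cancel to first order, and
\begin{equation}\label{eq:margins}
 m_\nu^+-m_\nu=b+\xi_\nu+R_\nu+R_\nu',\qquad
 |R_\nu'|\le C\Bigl(\frac{|\xi_\nu|}{\tau}+\frac{1+q_\nu}{\tau^2}\Bigr).
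\end{equation}
Here $b=((1+h)^L-1)\tau=1+\Oh(1/\tau)$ is the same for all $\nu$. Since $q_\nu\le C\|\xv\|^L\le C\tau$, we have $R_\nu'=\Oh(1/\tau)$. Also, $w_\nu q_\nu\le1$ and $w_\nu|\xi_\nu|\le C\sqrt\eps$, so $w_\nu|R_\nu'|\le C\tau^{-1-\kappa/2}$.

\textit{Weights.} We have $w_\nu-p_\nu=\Oh(e^{-\tau})$. Expanding the exponential and using \eqref{eq:two} gives
\[
 w_\nu e^{-\xi_\nu-R_\nu'}=w_\nu-w_\nu\xi_\nu+\Oh(w_\nu\xi_\nu^2+w_\nu|R_\nu'|)=w_\nu+\eps\lambda_\nu+\Oh(\omega).
\]
By \eqref{eq:sumlambda}, the sum $Z'$ of these numbers is $1+\eps+\Oh(\omega)$. Let $W_\nu=w_\nu e^{-\xi_\nu-R_\nu'-R_\nu}$ and $Z=\sum_\nu W_\nu$. Then
\[
 W_\nu=w_\nu+\eps\lambda_\nu+\Oh(\omega+D^2/\tau),\qquad
 Z=1+\eps+\Oh(\omega+D^2/\tau),
\]
and $\log Z\le\log Z'+C_0D^2/(2\tau)$. Equation \eqref{eq:margins} states that $e^{-m_\nu^+}=e^{-\tau-b}W_\nu$. Consequently,
\[
 \tau^+=\tau+b-\log Z,\qquad Zw_\nu^+=W_\nu,\qquad q_\nu^+-q_\nu=\xi_\nu+R_\nu+R_\nu'+\log Z.
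\]
These identities prove the first estimate in \eqref{eq:tau}, then \eqref{eq:average}, and then \eqref{eq:gap}.

\textit{Normalized margin.} We have $\log(\tau^+/\tau)=1/\tau+\Oh(\tau^{-1-\kappa})$ and $L\log\|\zv+h\vv\|=\zv^T\vv/\tau+\Oh(\tau^{-2})$. Their difference is $\log(\Gamma^+/\Gamma)$, so \eqref{eq:two} proves \eqref{eq:gain}.
\end{proof}

Up to its error term, \eqref{eq:average} reads $w_\nu^+=(w_\nu+\eps\lambda_\nu)/(1+\eps)$. The weights are positive, so a multiplier cannot remain negative on average when the total relative damping is infinite. When the total is finite, this restriction disappears. Section~\ref{Sec-4} makes both statements precise.

\subsection{A \L{}ojasiewicz inequality with signed multipliers}

The usual nonsmooth \L{}ojasiewicz inequality for $\gamma$ concerns convex combinations of active gradients, so it does not apply to \eqref{eq:mult}. The next lemma replaces the sign condition by a complementarity condition of the kind used in \cite{AMS10}. Its proof follows the curve-selection method of Kurdyka \cite{K98}.

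We use three standard facts \cite{BCR98,vdD98}. First, derivatives of semialgebraic functions and finite infima over semialgebraic families are semialgebraic. Second, a semialgebraic family of nonempty sets has a semialgebraic selection. Third, a semialgebraic function $f(\sigma)$ either vanishes for small $\sigma>0$ or is given there by a convergent Puiseux series. The last fact implies $|\sigma f'(\sigma)|\le C|f(\sigma)|$ for small $\sigma$, and $\sigma f'(\sigma)\to0$ if $f$ is bounded.

\begin{lemma}\label{lem:KL}
For every $\Gamma_*>0$ there are $c,\sigma_0>0$ and $\vartheta\in[1/2,1)$ with the following property. Let $\zv$ be a unit vector, let $\bm\lambda\in\REAL^n$, and let $\Gamma$ be a number with $0<\sigma:=|\Gamma-\Gamma_*|<\sigma_0$. Then
\begin{equation}\label{eq:KL}
 \sum_\nu|\lambda_\nu|\,|m_\nu(\zv)-\Gamma|\le\sigma^2
 \quad\Longrightarrow\quad
 \Bigl\|\sum_\nu\lambda_\nu\frac{\nabla m_\nu(\zv)}{L\Gamma}-\zv\Bigr\|\ge c\sigma^\vartheta.
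\end{equation}
\end{lemma}
\begin{proof}
Treat the two cases $\Gamma=\Gamma_*\pm\sigma$ separately. Let $\varphi(\sigma)$ be the infimum of the norm in \eqref{eq:KL} over all $(\zv,\bm\lambda)$ satisfying the condition on the left. This function is semialgebraic, and the choice $\bm\lambda=0$ gives $\varphi\le1$. If its leading Puiseux exponent is less than one, the claim follows.

Otherwise, $\varphi(\sigma)<K\sigma$ for some $K$ and all small $\sigma$. Select semialgebraic curves $\zv(\sigma)$ and $\bm\lambda(\sigma)$ that satisfy the left-hand condition and for which the vector $\rv(\sigma)$ inside the norm has length at most $K\sigma$. Put $f_\nu(\sigma)=m_\nu(\zv(\sigma))-(\Gamma_*\pm\sigma)$. Euler's identity gives
\[
 \zv^T\rv=\sum_\nu\lambda_\nu+\frac1\Gamma\sum_\nu\lambda_\nu f_\nu-1,
\]
so $\sum_\nu\lambda_\nu\to1$ as $\sigma\downarrow0$. On the other hand, $\zv^T\zv'=0$ and $\nabla m_\nu(\zv)^T\zv'=f_\nu'\pm1$. Hence
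\[
 L\Gamma\,\rv^T\zv'=\sum_\nu\lambda_\nu f_\nu'\pm\sum_\nu\lambda_\nu.
\]
The left side tends to zero because $\sigma\|\zv'\|\to0$. Moreover,
$\sum_\nu|\lambda_\nu f_\nu'|\le C\sigma^{-1}\sum_\nu|\lambda_\nu f_\nu|\le C\sigma$. Thus $\sum_\nu\lambda_\nu\to0$, a contradiction.
\end{proof}

\section{Convergence and margin maximization}\label{Sec-4}

\subsection{Convergence of the rescaled iterates}

\begin{theorem}[Convergence of the exact steps]\label{thm:conv}
Under Assumption~\ref{ass:model}, let the damping be admissible. For every $\gamma_0>0$ there are $r_0,C>0$ such that the following hold whenever $\gamma(\xv_0)\ge\gamma_0$ and $\|\xv_0\|\ge r_0$.
\begin{enumerate}
\item All iterates are separating, $\tau_t/t\to1$, and
\[
 F(\xv_{t+1})/F(\xv_t)=e^{-1}+\Oh(\tau_t^{-\kappa}).
\]
\item The sum $\sum_t\|\zv_{t+1}-\zv_t\|$ is finite, and the limit $\xh=\lim_{t\to\infty}t^{-1/L}\xv_t$ exists. It satisfies $\min_\nu m_\nu(\xh)=1$ and $\gamma(\xh)\ge(1-C\tau_0^{-\kappa})\gamma(\xv_0)$.
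\item If the active gradients at $\xh$ are linearly independent, then $\xh$ is equality-stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Step 1: Invariance and the loss ratio.} Take $\Gmin=\gamma_0/2$. We have $\tau_0\ge\gamma_0r_0^L-\log n$ and $\Gamma_0\ge(1-\tau_0^{-1}\log n)\gamma(\xv_0)$. Suppose that Lemmas~\ref{lem:radial} and~\ref{lem:step} apply at $\xv_0,\ldots,\xv_t$. For large $r_0$, the increments of $\tau$ lie in $[1/2,2]$. Summing \eqref{eq:gain} then gives
\begin{equation}\label{eq:sumgain}
 \log\frac{\Gamma_{t+1}}{\Gamma_0}\ge\sum_{j=0}^t\frac{D_j^2}{\tau_j}-C\tau_0^{-\kappa}.
\end{equation}
Hence $\Gamma_{t+1}\ge\Gmin$ if $r_0$ is large, and the lemmas apply at $\xv_{t+1}$. By induction they apply at every iterate. The first assertion follows from \eqref{eq:FG} and \eqref{eq:tau}.

The sequence $\log\Gamma_t$ is bounded above, and its negative increments are summable by \eqref{eq:gain}. It therefore has bounded variation. Thus $\Gamma_t\to\Gamma_*>0$, and \eqref{eq:sumgain} gives
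\begin{equation}\label{eq:Gstar}
 \Gamma_*\ge(1-C\tau_0^{-\kappa})\gamma(\xv_0).
\end{equation}

\textit{Step 2: Finite length.} We adapt the standard \L{}ojasiewicz argument \cite{AMA05} to absorb the errors in \eqref{eq:gain}. Constants in this step may depend on the trajectory. Set
\[
 \Phi_t=\log(\Gamma_*/\Gamma_t)+\tau_t^{-\kappa/4},\qquad U_t=D_t+\tau_t^{-\kappa/8}.
\]
The decrease of $\tau_t^{-\kappa/4}$ in one step has order $\tau_t^{-1-\kappa/4}$ and eventually dominates the error in \eqref{eq:gain}. Hence, for some $c>0$ and all large $t$,
\begin{equation}\label{eq:descent}
 \Phi_t-\Phi_{t+1}\ge cU_t^2/\tau_t.
\end{equation}
Since $\Phi_t\to0$, it is eventually positive.

Apply Lemma~\ref{lem:KL} with $\sigma_t=|\Gamma_t-\Gamma_*|$. By \eqref{eq:mult}, the norm in \eqref{eq:KL} equals $D_t$. By \eqref{eq:basic}, the sum on its left is $\Gamma_t\sum_\nu|\lambda_{\nu,t}|q_{\nu,t}/\tau_t\le C\tau_t^{-\kappa/2}$. For large $t$ we therefore have either $\sigma_t\le C\tau_t^{-\kappa/4}$ or $\sigma_t^\vartheta\le CD_t$. Because $\vartheta\ge1/2$, both cases give $\Phi_t^\vartheta\le CU_t$. Concavity and \eqref{eq:descent} now yield
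\[
 \Phi_t^{1-\vartheta}-\Phi_{t+1}^{1-\vartheta}
 \ge(1-\vartheta)\Phi_t^{-\vartheta}(\Phi_t-\Phi_{t+1})\ge c'U_t/\tau_t
\]
with $c'>0$. Summation proves
\begin{equation}\label{eq:length}
 \sum_tD_t/\tau_t<\infty.
\end{equation}
By \eqref{eq:tau}, the directions have finite length and converge to a unit vector $\zv_*$. Thus $\tau_t^{-1/L}\xv_t=\Gamma_t^{-1/L}\zv_t$ converges to $\xh=\Gamma_*^{-1/L}\zv_*$, and
\begin{equation}\label{eq:limitmargins}
 m_\nu(\xh)=1+\lim_{t\to\infty}q_{\nu,t}/\tau_t.
\end{equation}
Since $0\le\min_\nu q_{\nu,t}\le\log n$, the smallest margin of $\xh$ is one and $\gamma(\xh)=\Gamma_*$. Together with \eqref{eq:Gstar} and $\tau_t/t\to1$, this proves the second assertion.

\textit{Step 3: Stationarity.} By \eqref{eq:length}, $D_t\to0$ along a subsequence. For an inactive index, \eqref{eq:basic} and \eqref{eq:limitmargins} give $\lambda_{\nu,t}\to0$. If the active gradients are independent, \eqref{eq:mult} and $\|\vv_t\|\le2$ show that the remaining multipliers are bounded. Passing to a further subsequence in \eqref{eq:mult} gives \eqref{eq:stat} at $\xh$.
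\end{proof}

The trust-region method of \cite{CYZ26} minimizes the damped quadratic model over $\|\sv\|\le\Delta_t$. If the ratio of actual to predicted reduction is at least $1/4$, it accepts the step and does not reduce the radius.

\begin{corollary}[Acceptance of full steps]\label{cor:TR}
In the setting of Theorem~\ref{thm:conv}, run this trust-region method with exact solves, unmodified curvature, no stopping test, and a fixed $\Delta_0>0$. If $r_0$ is sufficiently large, its iterates are the full-step iterates, and its reduction ratios tend to $2(1-e^{-1})$.
\end{corollary}
\begin{proof}
The full step has length at most $2\|\xv_t\|/(L\tau_t)\le C\tau_t^{1/L-1}<\Delta_0$. Its predicted reduction is $\frac12e^{-\tau_t}(1-Q(\vv_t))$, and $Q(\vv_t)\le C\eps_t$ by \eqref{eq:basic}. Its reduction ratio is therefore $2(1-e^{-1})+\Oh(\tau_t^{-\kappa})>1$. The claim follows by induction.
\end{proof}

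\subsection{Nonsummable relative damping}

The increments of $\tau_t$ lie in $[1/2,2]$ and $\psi$ is nonincreasing. Thus $\sum_t\eps_t$ diverges exactly when $\int_1^\infty\psi$ does.

\begin{theorem}[KKT limits]\label{thm:kkt}
In the setting of Theorem~\ref{thm:conv}, suppose that $\int_1^\infty\psi=\infty$. Then $\xh$ is a KKT point of \eqref{eq:MM}. No independence condition is required.
\end{theorem}
\begin{proof}
Let $\Sigma_T=\sum_{t\le T}\eps_t$, which tends to infinity. Monotonicity of $\psi$ gives $\eps_t\le C\Sigma_t/(t+1)$. By \eqref{eq:length} and dominated convergence,
\begin{equation}\label{eq:avgD}
 \frac1{\Sigma_T}\sum_{t\le T}\eps_tD_t\le C\sum_{t\le T}\frac{\Sigma_t}{\Sigma_T}\frac{D_t}{t+1}\longrightarrow0.
\end{equation}
It follows that $\sum_{t\le T}(\omega_t+D_t^2/\tau_t)=o(\Sigma_T)$.

Multiply \eqref{eq:average} by $\gv_{\nu,t}$, sum over $\nu$ and $t$, and use \eqref{eq:mult}. This gives
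\begin{equation}\label{eq:abel}
 \sum_{t\le T}\eps_t\vv_t
 =\sum_\nu\sum_{t\le T}(w_{\nu,t+1}-w_{\nu,t})\gv_{\nu,t}
 +\sum_\nu\sum_{t\le T}\eps_tw_{\nu,t+1}\gv_{\nu,t}+o(\Sigma_T).
\end{equation}
The sequences $\zv_t$ and $\Gamma_t$ have bounded variation, and so does each $\gv_{\nu,t}$. Since $0\le w_{\nu,t}\le1$, summation by parts shows that the first sum on the right is bounded.

Divide \eqref{eq:abel} by $\Sigma_T$. By \eqref{eq:avgD}, the left side tends to $\zv_*$. Along a subsequence, the averages $\Sigma_T^{-1}\sum_{t\le T}\eps_tw_{\nu,t+1}$ converge to numbers $\bar w_\nu\ge0$. Hence
\[
 \zv_*=\sum_\nu\bar w_\nu\frac{\nabla m_\nu(\zv_*)}{L\Gamma_*}.
\]
For an inactive index, \eqref{eq:limitmargins} gives $w_{\nu,t}\to0$, so $\bar w_\nu=0$. Rescaling from $\zv_*$ to $\xh$ proves \eqref{eq:stat} with nonnegative coefficients.
\end{proof}

\subsection{Summable relative damping}

For a nonempty set $S\subset\{1,\ldots,n\}$ and $\rho>0$, define the compact set
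\[
 \mathbb K(S,\rho)=\{\xv:\ \|\xv\|\le\rho,\ \ m_\nu(\xv)\ge1\text{ for all }\nu,\ \ m_\nu(\xv)=1\text{ for }\nu\in S\}.
\]

\begin{theorem}[Persistence of initial support vectors]\label{thm:memory}
Under Assumption~\ref{ass:model}, suppose that the active gradients are linearly independent at every point of $\mathbb K(S,\rho)$. Suppose also that either
\begin{enumerate}
\item[(A)] the damping is admissible and $\int_1^\infty\psi<\infty$, or
\item[(B)] $S=\{1,\ldots,n\}$ and $\mu=\|G\|^\delta$ with $\delta>1$.
\end{enumerate}
For every $\gamma_0>\rho^{-L}$ there is $r_0$ with the following property. If
\begin{equation}\label{eq:start}
 \gamma(\xv_0)\ge\gamma_0,\qquad\|\xv_0\|\ge r_0,\qquad
 m_\nu(\xv_0)\le1+\min_{\nu'}m_{\nu'}(\xv_0)\quad(\nu\in S),
\end{equation}
then the conclusions of Theorem~\ref{thm:conv} and Corollary~\ref{cor:TR} hold, with $\kappa=1$ in case (B), and $\xh\in\mathbb K(S,\rho)$. In particular, $\xh$ is equality-stationary and every index in $S$ is active.
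\end{theorem}
\begin{proof}
Take $\Gmin=\rho^{-L}$. We may assume $\Gmax\ge\gamma_0$, since otherwise no start satisfies \eqref{eq:start}. Put
\[
 B=2+\log n+C_0\bigl(1+\log(\Gmax/\Gmin)\bigr),\qquad
 \mathcal R=\{\xv:\Gamma\ge\Gmin,\ q_\nu\le B\text{ for }\nu\in S\}.
\]
From now on $C$ may depend on $B$, whereas $C_0$ does not. If $\tau\to\infty$ along a sequence in $\mathcal R$, then the points $\tau^{-1/L}\xv$ have norm at most $\rho$ and margins $1+q_\nu/\tau$. All their accumulation points therefore lie in $\mathbb K(S,\rho)$.

\textit{Step 1: Bounded multipliers.} We show that \eqref{eq:basic} and $\|\bm\lambda\|\le C$ hold at all points of $\mathcal R$ with sufficiently large $\tau$.

In case (A), Lemma~\ref{lem:radial} gives \eqref{eq:basic}. Suppose that $\tau$ and $\|\bm\lambda\|$ both tend to infinity along a sequence in $\mathcal R$. Pass to a subsequence on which $\tau^{-1/L}\xv\to\yv\in\mathbb K(S,\rho)$. The last bound in \eqref{eq:basic} gives $\lambda_\nu\to0$ for indices inactive at $\yv$. For the active indices, the vectors $\gv_\nu$ converge to an independent family. Since $\vv$ is bounded, this contradicts \eqref{eq:mult}.

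In case (B), set $\kappa=1$ and $\psi(\tau)=\tau^{-2}$. By \eqref{eq:FG}, $\eps\le C\psi(\tau)$. By compactness, the vectors $\gv_1,\ldots,\gv_n$ are uniformly independent on $\mathcal R$ for large $\tau$. Since $\gv_\nu^T\zv-\eta_\nu=\Oh(1/\tau)$ there, some $\yv$ satisfies $\gv_\nu^T\yv=\eta_\nu$ for all $\nu$ and $\|\yv-\zv\|\le C/\tau$. Then $Q(\yv)=\eps\|\yv\|^2$, and \eqref{eq:compare} gives the second bound in \eqref{eq:basic}. Uniform independence and \eqref{eq:mult} give $\|\bm\lambda\|\le C$, and the last bound in \eqref{eq:basic} follows from $q_\nu\le B$.

\textit{Step 2: Invariance.} At these points and for $\nu\in S$, we have $p_\nu\ge e^{-B}/4$. Hence $|\xi_\nu|=\eps|\lambda_\nu|/p_\nu\le C\eps$, and \eqref{eq:gap} becomes
\begin{equation}\label{eq:gapS}
 q_\nu^+-q_\nu\le C_0D^2/\tau+C\bigl(\psi(\tau)+\tau^{-1-\kappa/2}\bigr).
\end{equation}
By \eqref{eq:start}, $q_{\nu,0}\le1+\log n$ for $\nu\in S$, so $\xv_0\in\mathcal R$ when $r_0$ is large. Suppose that $\xv_0,\ldots,\xv_t\in\mathcal R$. Then $\tau_j\ge\tau_0+j/2$ for $j\le t+1$, and \eqref{eq:sumgain} holds. For large $r_0$, independently of $t$, it gives
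\[
 \Gamma_{t+1}\ge\Gmin,\qquad\sum_{j\le t}D_j^2/\tau_j\le1+\log(\Gmax/\Gmin).
\]
Because $\psi$ is integrable and nonincreasing, the last terms in \eqref{eq:gapS} have sum at most one when $r_0$ is large.Thus $q_{\nu,t+1}\le B$ for $\nu\in S$, and $\xv_{t+1}\in\mathcal R$.

\textit{Step 3: The limit.} All iterates now satisfy $\Gamma\ge\Gmin$ and \eqref{eq:basic}. The proofs of Theorem~\ref{thm:conv} and Corollary~\ref{cor:TR} use admissibility only through \eqref{eq:basic}, so they apply. Finally, $\|\xh\|=\Gamma_*^{-1/L}\le\rho$, and \eqref{eq:limitmargins} gives $m_\nu(\xh)=1$ for $\nu\in S$.
\end{proof}

In case (A), one may take $S$ to consist of an observation with the smallest initial margin. The last condition in \eqref{eq:start} is then automatic. For polynomial models, the independence hypothesis holds after multiplying the margins by almost any positive constants $c_\nu$. Indeed, by Sard's theorem, $(1/c_\nu)_{\nu\in A}$ is then a regular value of $(m_\nu)_{\nu\in A}$ for every nonempty index set $A$. In the next section we verify independence directly, without changing the margins.

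\section{Sharpness and completion examples}\label{Sec-5}

\subsection{The threshold for rank-one completion}

The rank-one model of order $L$ has entries $\theta_{i_1\cdots i_L}=x^{(1)}_{i_1}\cdots x^{(L)}_{i_L}$. For $L=3$, it is \eqref{eq:TTD} with $R=1$.

In this model every KKT point solves \eqref{eq:MM}. To see this, note that coordinates occurring in no observation vanish at a KKT point. Let $A_\Omega$ be the incidence matrix between the observations and the other coordinates, as in \cite{CYZ26}. For every feasible point, the variables $y_l=\log|x_l|$ are feasible for the convex problem
\[
 \min_{\yv}\ \tfrac12\sum_le^{2y_l}\quad\text{subject to}\quad A_\Omega\yv\ge0.
\]
Equation \eqref{eq:stat} becomes $e^{2y_l}=(A_\Omega^T\bm\alpha)_l$, with $\bm\alpha$ supported on the active indices. For $\bm\alpha\ge0$, this is sufficient for global optimality.

\begin{proposition}[A rank-one instance]\label{prop:star}
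Let $L\ge2$ and $N\ge3$. In an order-$L$ tensor with all mode sizes $N$, observe the center $(1,\ldots,1)$ and all entries differing from it in one index. Give every observation the sign $+1$ and fit the rank-one model. Let $\bar\xv$ be any positive point at which the first entry of each factor is strictly smaller than its other entries. For an admissible damping rule, start from a sufficiently large multiple of $\bar\xv$.
\begin{enumerate}
\item If $\int_1^\infty\psi=\infty$, then $\gamma(\xh)=\Gmax$.
\item If $\int_1^\infty\psi<\infty$, then $\xh$ is not a KKT point. For $L=3$, it satisfies $\gamma(\xh)<3\Gmax/N$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first assertion follows from Theorem~\ref{thm:kkt} and the preceding observation.

Every observation other than the center contains a variable that occurs in no other observation. At a feasible point all variables are nonzero, so all margin gradients are independent. The center has the smallest margin at $\bar\xv$. Apply Theorem~\ref{thm:memory} with $S$ consisting of the center and with $\rho$ large. The limit is equality-stationary, and its center is active. Every other observation is active too, since otherwise \eqref{eq:stat} would force its private variable to vanish. Thus each factor of $\xh$ is a constant vector, and the $L$ constants have product one. The arithmetic--geometric mean inequality gives $\|\xh\|^2\ge LN$.

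For comparison, give each factor first entry $u\ge1$ and other entries $u^{1-L}$. This point is feasible and has squared norm $L(u^2+(N-1)u^{2-2L})$. The unique minimizing value satisfies $u^{2L}=(L-1)(N-1)>1$. The minimum, $L^2u^2/(L-1)$, is therefore smaller than the value $LN$ at $u=1$. Hence $\xh$ is not optimal and is not a KKT point. For $L=3$,
\[
 \frac{\Gmax}{\gamma(\xh)}\ge\frac{(2N/3)^{3/2}}{\sqrt{2(N-1)}}>\frac{2N}{3\sqrt3}>\frac N3.\qedhere
\]
\end{proof}

\begin{theorem}[Sharp damping threshold]\label{thm:threshold}
Fix $L\ge2$, $c>0$, and $-2<k<2L-2$, and use $\mu=c\|G\|\|\xv\|^k$. The following are equivalent.
\begin{enumerate}
\item $k\ge L-2$.
\item For every degree-$L$ model satisfying Assumption~\ref{ass:model} and every separating point, all sufficiently large multiples of that point lead to a limit $\xh$ that is a KKT point of \eqref{eq:MM}.
\item For every rank-one completion problem of order $L$ and every separating point, all sufficiently large multiples of that point lead to a limit $\xh$ that solves \eqref{eq:MM}.
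\end{enumerate}
\end{theorem}
\begin{proof}
The profile of \eqref{eq:power} has divergent integral exactly when $k\ge L-2$. Theorem~\ref{thm:kkt} shows that the first statement implies the second. The second implies the third because rank-one KKT points are optimal. Proposition~\ref{prop:star} shows that the third fails if $k<L-2$.
\end{proof}

\subsection{Opposite predictions from the same start}

In the rank-one example, the damping affects only the magnitudes of the completed entries. At larger triple rank it also affects their signs.

\begin{proposition}[Damping changes a predicted label]\label{prop:flip}
There is a binary completion problem of size $4\times J\times1$, fitted by \eqref{eq:TTD} with $R=4$, and a missing entry with the following properties.
\begin{enumerate}
\item Every solution of \eqref{eq:MM} gives this entry a positive value.
\item There is a nonempty open cone of separating points such that, from every sufficiently large multiple of any of its points, the entry is eventually negative for $\mu=\|G\|$ and eventually positive for $\mu=\|G\|\|\xv\|$.
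\item For each $\delta>1$, there is a nonempty open set of separating starts from which the entry is eventually negative for $\mu=\|G\|^\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textit{Construction.} The matrix
\[
 P=\begin{pmatrix}1&0&3/5&1/10\\0&1&3/5&0\\3/5&3/5&1&2/5\\1/10&0&2/5&1\end{pmatrix}
\]
is positive definite, with elimination pivots $1$, $1$, $7/25$, and $101/175$. Let $M$ be a large multiple of ten. For each $i<i'$ and $\varsigma\in\{-1,1\}$, include $M^2(1+\varsigma P_{ii'})^2$ \emph{anchor} columns. Each is observed only in rows $i$ and $i'$, with signs $1$ and $\varsigma$. Add one \emph{probe} column, observed in rows $1,2,3$ with sign $1$. The missing entry is its fourth entry.

Write $\mathbf A_i=(a_{ir_2r_3})$, $\mathbf B_j=(b_{r_1jr_3})$, and $\mathbf C=(c_{r_1r_21})$ as $4\times4$ matrices. Then $\theta_{ij1}=\langle\mathbf C\mathbf A_i,\mathbf B_j\rangle$. Define $\rho$ by $2(\rho^2/3)^{3/2}=8\sqrt6M+1$.

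\textit{Step 1: A reference point.} Choose $\av_1,\ldots,\av_4\in\REAL^4$ with Gram matrix $\sqrt6MP$. For an anchor column, put
\[
 \bv_j=2(\av_i+\varsigma\av_{i'})/\|\av_i+\varsigma\av_{i'}\|^2.
\]
For the probe, take the shortest $\bv_j$ having inner product one with $\av_1,\av_2,\av_3$. The array $\langle\av_i,\bv_j\rangle$ has all observed margins equal to one, and
\[
 \sum_i\|\av_i\|^2+\sum_j\|\bv_j\|^2=8\sqrt6M+\Oh(1/M).
\]
Place $\av_i^T$ and $\bv_j^T$ in the first rows of $\mathbf A_i$ and $\mathbf B_j$, set $\mathbf C_{11}=1$, and set all other entries to zero. Rescale the three factors to equal norms without changing their product. For large $M$, this gives a point $\xv^\circ$ with all margins one and $\|\xv^\circ\|<\rho$.

\textit{Step 2: Feasible points of norm at most $\rho$.} At any such point, put $\av_i=u\mathbf C\mathbf A_i$ and $\bv_j=\mathbf B_j/u$, where $u>0$ equalizes the two sums of squared norms. Then
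\[
 \sum_i\|\av_i\|^2+\sum_j\|\bv_j\|^2\le2\|\mathcal A\|\|\mathcal B\|\|\mathcal C\|\le8\sqrt6M+1.
\]
Adding the two constraints of an anchor column gives $\|\bv_j\|^2\ge4/\|\av_i+\varsigma\av_{i'}\|^2$. If $MW$ is the Gram matrix of the $\av_i$, it follows that
\[
 f(W):=\operatorname{tr}W+\sum_{i<i'}\sum_{\varsigma=\pm1}\frac{4(1+\varsigma P_{ii'})^2}{W_{ii}+W_{i'i'}+2\varsigma W_{ii'}}\le8\sqrt6+\frac1M.
\]
Extend $f$ to all positive semidefinite matrices by setting it to $+\infty$ when a denominator vanishes. Its sublevel sets are compact. With $V_{ii'}=W_{ii}+W_{i'i'}$, the Cauchy--Schwarz and arithmetic--geometric mean inequalities give
\[
 f(W)\ge\sum_{i<i'}\Bigl(\frac{V_{ii'}}3+\frac8{V_{ii'}}\Bigr)\ge8\sqrt6.
\]
Equality requires $2W_{ii'}=P_{ii'}V_{ii'}$ and $V_{ii'}=2\sqrt6$ for all pairs, that is, $W=\sqrt6P$. Hence $W\to\sqrt6P$ as $M\to\infty$, uniformly over the feasible points of norm at most $\rho$. For large $M$, the matrices $\mathbf C\mathbf A_i$ are therefore independent. Differentiating with respect to the $\mathbf B_j$ shows that all margin gradients are independent at these points.

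\textit{Step 3: The probe at stationary points.} At an equality-stationary point, the probe vector $\bv$ is a combination of those $\av_i$ whose probe constraints are active. First suppose that the Gram matrix is exactly a multiple of $P$, and rescale the vectors so that it is $P$.

At a KKT point, $\bv$ is the unique shortest vector satisfying the three probe constraints. This is $\av_1+\av_2$, whose coefficients are positive and whose third margin is $6/5>1$. The missing entry is $1/10$.

Suppose instead that the third probe constraint is active. For the active set $\{3\}$, the other two margins would be $3/5$. For $\{1,3\}$ or $\{2,3\}$, the remaining margin would be $3/8$. These cases are infeasible. All three constraints are therefore active, and
\[
 \bv=\tfrac{10}7(\av_1+\av_2)-\tfrac57\av_3,\qquad\langle\av_4,\bv\rangle=-\tfrac17.
\]
All the inequalities used here are strict, and the quantities for each active set depend continuously on the Gram matrix. Fix $M$ large enough that both sign conclusions hold at all the corresponding stationary points of norm at most $\rho$.

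\textit{Step 4: The iterations.} Solutions of \eqref{eq:MM} are KKT points of norm at most $\|\xv^\circ\|<\rho$. This proves the first assertion.

Fix $\gamma_0\in(\rho^{-3},\gamma(\xv^\circ))$. Consider the open cone on which $\gamma>\gamma_0$ and the third probe margin is strictly the smallest margin. It is nonempty because the gradients at $\xv^\circ$ are independent. For $\mu=\|G\|$, apply Theorem~\ref{thm:memory}(A) with $S$ consisting of that observation. By Step 3, the limit has a negative missing entry. For $\mu=\|G\|\|\xv\|$, Theorems~\ref{thm:conv} and~\ref{thm:kkt} give a KKT limit with $\gamma(\xh)\ge\rho^{-3}$. Its norm is at most $\rho$, so its missing entry is positive. This proves the second assertion.

For $S=\{1,\ldots,n\}$, condition \eqref{eq:start} holds in a neighborhood of each sufficiently large multiple of $\xv^\circ$. Theorem~\ref{thm:memory}(B) and Step 3 prove the third assertion.
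\end{proof}

\subsection{Larger damping exponents}

The rules $\mu=\|G\|^\delta$ with $\delta>1$ are not admissible. Our last example shows that Theorem~\ref{thm:conv} does not extend to them in general.

\begin{proposition}[Collapse of the normalized margin]\label{prop:collapse}
Let $m_1=x_1^2x_2$, $m_2=x_1^2x_2+x_2^3$, and $\mu=\|G\|^\delta$ with $1<\delta\le2$. From every sufficiently large multiple of any positive point with $x_2^3<(\delta-1)m_1/4$, the exact LM iterates satisfy $\gamma(\xv_t)\to0$.
\end{proposition}
\begin{proof}
Consider points with $1\le x_2\le x_1$, $x_2^3\le(\delta-1)\tau/2$, and $\tau$ large. Here $m_1-1\le\tau\le m_1$ and $\tau^{1/3}\le x_1\le\sqrt{\tau+1}$. The equations $\nabla m_\nu^T\sv^\circ=\eta_\nu$, $\nu=1,2$, have a solution with $s_2^\circ=\Oh(e^{-\tau})$ and $\|\sv^\circ\|\le C/x_1$. Comparing the LM step with it gives
\[
 \sum_\nu p_\nu\xi_\nu^2+\mu e^\tau\|\sv\|^2\le\mu e^\tau\|\sv^\circ\|^2.
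\]
Since $\mu e^\tau\le e^{-(\delta-1)\tau}$ and $p_\nu\ge e^{-x_2^3-1}/4$, we obtain $\|\sv\|\le C/x_1$ and $|\xi_\nu|\le Ce^{-(\delta-1)\tau/4}$. The identity $3x_2^2(x_2^+-x_2)=\xi_2-\xi_1+\eta_2-\eta_1$ and Taylor's theorem now give
\[
 |x_2^+-x_2|\le Ce^{-(\delta-1)\tau/4},\qquad m_1^+-m_1=1+\Oh(\tau^{-1/3}).
\]
While the iterates remain in this region, $m_1$ increases by at least $1/2$ per step. The total change in $x_2$ is then arbitrarily small if the initial scale is large. By induction, the iterates never leave the region. Thus $x_2$ stays bounded, $x_1\to\infty$, and $0<\gamma\le x_2/x_1\to0$.
\end{proof}

\section{Conclusion}\label{Sec-6}

For smooth semialgebraic homogeneous models and sufficiently large separating starts, exact LM with admissible damping converges in direction without a margin penalty or an error bound. All admissible rules have the same limiting loss ratio $1/e$, so this ratio does not reveal which completion is being selected. The KKT conditions for maximum margin are guaranteed exactly when the total relative damping is infinite. The rule $\mu=\|G\|$ meets this condition for matrix factorization but not for triple decomposition, where $\mu=\|G\|\|\xv\|$ meets it. The correction changes only a scalar in the linear system, so the structured products and preconditioner of \cite{CYZ26} can still be used. Truncated inner solves and the phase before separation are not covered by our analysis.

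\end{document}
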